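# SAFRA: An Accelerated Incremental Gradient Method That Adapts to Strong Convexity Automatically

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce SAFRA, an incremental gradient method for composite finite sums that attains the accelerated linear rate without being given the strong convexity constant. It repeats one randomised iteration, whose coefficients depend only on the number of terms $n$ and the smoothness constant. It uses no restarts, parameter schedule, tests or function values. When the terms are strongly convex, its complexity is $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ for every condition number $\kappa$ polynomial in $n$, and within a polylogarithmic factor of this for all $\kappa$. The new ingredient is a friction on the momentum, computed from a single sampled term. We also give lower bounds for methods with data-independent coefficients. If strong convexity holds only on average, adapting to all $\kappa\le K$ costs them a factor $\Theta(\log(K/n))$.

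## 1 Introduction

SAG [1] and SAGA [2] adapt automatically to strong convexity. With one step size, chosen from the smoothness constant alone, they converge as fast, up to a constant, as their guarantees allow under any tuning. Accelerated incremental methods [3, 4, 5] have a better rate, but their momentum must be set from the strong convexity constant, which is rarely known. Negative results [6, 7] suggest that this is unavoidable unless the method monitors its own progress. We show that the finite sum structure allows both properties at once.

We minimise
$$F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where each $f_i\colon\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient $f_i'$. The function $h$ is proper, closed and convex, with proximal operator
$$\operatorname{prox}^h_\gamma(y)=\operatorname*{argmin}_x\Big\{h(x)+\frac1{2\gamma}\|x-y\|^2\Big\}.$$
Fix a batch size $B$, and let $g$ be the average of $B$ terms drawn uniformly with replacement. We assume:

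**(S)** With probability at least $1/2$, $g$ is $\mu$-strongly convex.

The usual setting, where every $f_i$ is $\mu$-strongly convex, satisfies (S) with $B=1$. Larger batches capture strong convexity that comes from the data (Section 4). We write $\kappa=L/\mu$, and $x^*$ for the minimiser of $F$. The method knows neither $\mu$ nor any bound on $\kappa$.

Section 2 describes the method and its rate. Section 3 relates it to earlier work, and Section 4 covers implementation. Section 5 proves the rate. Section 6 shows that the optimal rate cannot be kept under strong convexity of $f$ alone, or over an unlimited range of $\kappa$.

## 2 SAFRA Algorithm

SAFRA stands for self-adjusting friction acceleration. Its state is a point $x^k$ and a momentum $v^k$, starting from $x^0\in\operatorname{dom}h$ and $v^0=0$. Set $\gamma=1/(3L)$ and $\lambda=3L/n$. For $B=1$, set $s=\lceil\frac14\log_2(2n)\rceil$.

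> **SAFRA epoch.** Given $(x,v)$, compute $(x^+,v^+)$ as follows.
>
> 1. Compute $f'(x)$ and set $y_0=x+v$. For $t=0,\dots,n-1$, draw $i$ uniformly and set
> $$y_{t+1}=\operatorname{prox}^h_\gamma\big(y_t-\gamma[f_i'(y_t)-f_i'(x)+f'(x)]\big).$$
> 2. Set $x^+=\frac1n\sum_{t=1}^n y_t$ and $p=y_n-x$. Draw $b$ uniformly from $y_0,\dots,y_{n-1}$.
> 3. Draw at most one $r\in\{1,2,\dots\}$, where $r$ has probability $2^{-(r-1)s}/(2r^3)$. If none is drawn, set $v^+=p$. Otherwise draw a fresh batch $g$ and set $v^+=\operatorname{Friction}_r(p,b,g)$.

The friction step approximately solves an auxiliary problem that involves only $g$.

> **Friction$_r(p,b,g)$.** Let $m=2^{(r-1)s}$ and $J=rs$. The index $j$ runs from $(r-1)s$ to $J$. Put $a_j=2^{-j}$, $c_j=a_j^2$ for $j<J$, and $c_J=0$. Define
> $$\varphi(w)=\frac{g(b+w)-g(b)-\langle g'(b),w\rangle}{\lambda},$$
> $$Q(\mathbf w)=\frac1{2m}\Big\|p-\sum_j a_jw_j\Big\|^2+\sum_j a_j\Big[\frac{c_j}2\|w_j\|^2+\varphi(w_j)\Big].\tag{1}$$
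> Let $\beta=n/3+3$, $\chi=2\beta4^J$ and $N=\lceil6\sqrt\chi\log\chi\rceil$. Start from $\mathbf u^0=\mathbf w^0=(0,\dots,0,2^Jp)$. For $t=0,\dots,N-1$, set
> $$w_j^{t+1}=u_j^t-\frac1\beta\Big[\frac1m\Big(\sum_l a_lu_l^t-p\Big)+c_ju_j^t+\varphi'(u_j^t)\Big],$$
> $$\mathbf u^{t+1}=\mathbf w^{t+1}+\frac{\sqrt\chi-1}{\sqrt\chi+1}(\mathbf w^{t+1}-\mathbf w^t).$$
> Return $p-m\,\varphi'(w_J^N)$.

Only gradients of $g$ are evaluated, and an epoch uses $O(n)$ gradient evaluations in expectation. Under (S), for every $\mu>0$,
$$\mathbb E F(x^k)-F(x^*)\le2\left(1-\frac{\min\{1,\sqrt{n/\kappa}\}}{40000\,r_\kappa^3}\right)^k\big[F(x^0)-F(x^*)\big],\tag{2}$$
where $r_\kappa=\max\{1,\lceil s^{-1}\log_4(3\kappa/n)\rceil\}$. The expected number of gradient evaluations for relative accuracy $\epsilon\le1/2$ is therefore
$$O\left(\Big(1+\frac{\log\kappa}{\log 2n}\Big)^3\big(n+\sqrt{n\kappa}\big)\log\frac1\epsilon\right).\tag{3}$$

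For $\kappa\le n^c$ with $c$ fixed, the first factor is a constant. If also $\kappa$ exceeds a constant multiple of $n$, then (3) matches the lower bound of Woodworth and Srebro [8], which holds for all randomised methods, including those that know $\mu$. The corresponding bound for SAGA is $O((n+\kappa)\log(1/\epsilon))$.

## 3 Related Work

Table 1 compares the main approaches.

| | SAGA | Tuned acceleration | Restart tests, estimates of $\mu$ | SAFRA |
|---|---|---|---|---|
| Accelerated rate | ✗ | ✓ | ✓ | ✓ |
| Runs without $\mu$ | ✓ | ✗ | ✓ | ✓ |
| Coefficients independent of observations | ✓ | ✓ | ✗ | ✓ |
| Strong convexity needed only on average | ✓ | ✓ | ✓ | ✗ |

*Table 1: Properties of the methods. Section 6 quantifies the cost of requiring all four.*

### Accelerated variance reduction

Step 1 is an epoch of Prox-SVRG [9, 10]. Our Lemma 1 cancels its variance against a convexity term, as in Katyusha [4] and MiG [11]. Those methods damp the momentum by a scalar of order $\sqrt{n/\kappa}$ per epoch. Step 3 replaces that scalar and is the new part of the method.

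### Restarts and estimates of $\mu$

The established ways to avoid knowing $\mu$ use observed progress. One can restart according to a test [12, 13, 14], search over a logarithmic grid [15], or estimate $\mu$ during the run [16, 17, 18]. For a single function, such feedback can attain the optimal complexity [19]. SAFRA never computes a norm, an inner product or a comparison.

### Oblivious methods

Arjevani and Shamir [6] and Arjevani [7] give impossibility results for acceleration without $\mu$ by methods whose coefficients ignore the observations. Theorem 2 below confirms that no such method has the accelerated complexity with a constant factor for all $\kappa$. The bound (3) shows that the obstruction does not extend to polynomial ranges of $\kappa$, or to bounds that allow logarithmic factors.

Our lower bound uses classical potential theory, as in the study of fast decreasing polynomials [20] and random step lengths [21].

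### Curvature-dependent friction

Damping proportional to the Hessian is studied in [22]. Damping proportional to its square root is known in linear elasticity [23] and in Langevin sampling [24]. Our friction is a nonlinear version of the latter.

To see this, let $\varphi(w)=\eta\|w\|^2/2$. The minimiser of (1) satisfies
$$\varphi'(w_J)=\Big(m+\sum_j\frac{a_j}{c_j+\eta}\Big)^{-1}p.$$
For $4^{-J}\le\eta\le m^{-2}$, this is of order $\sqrt\eta\,p$. The sum discretises the resolvent formula for fractional powers [25].

For non-quadratic functions, the curvature near $b$ may be large even when progress towards $x^*$ is slow. The friction could then remove useful momentum. Our analysis pays for this with one Bregman divergence left over from step 1. A separate friction term for each scale would spend that divergence once per scale, and lose a logarithm.

In (1), the scales are instead coupled so that all of them exert the same force. The analysis can bound this force through whichever scale matches $\mu$, and so it pays only once.

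The finite sum makes (1) affordable. At condition number $\kappa$, working on one term costs about $\sqrt\kappa$ evaluations, against $\sqrt{n\kappa}$ for the whole sum.

## 4 Implementation

- **Cost.** A call to Friction$_r$ uses $O(Bs\sqrt n\,2^{rs}(\log 2n+rs))$ evaluations. Multiplying by its probability and summing over $r$ gives an expected cost per epoch of
$$3n+O\big(Bs2^s\sqrt n\,(s+\log 2n)\big).\tag{4}$$
This is $O(n)$ for $B=1$. It remains $O(n)$ for $B\le n^{1/2-\alpha}$, with $\alpha>0$ fixed, if we take $s=\lceil\frac\alpha2\log_2(2n)\rceil$. The bound (3) then holds with constants depending on $\alpha$.

- **Storage.** The method stores $O(s)$ vectors. The index of $b$ can be drawn before the epoch begins.

- **Strong convexity from the data.** Suppose $f_i(x)=\psi_i(\langle z_i,x\rangle)$ with $\psi_i''\ge\sigma>0$. Let $\Sigma=\frac1n\sum_i z_iz_i^\top$ be invertible, with $z_i^\top\Sigma^{-1}z_i\le\nu$ for all $i$. By the matrix Chernoff bound [26], the batch second moment dominates $\Sigma/2$ except with probability at most $de^{-B/(8\nu)}$. So (S) holds with $\mu=\sigma\lambda_{\min}(\Sigma)/2$ once $B\ge8\nu\log(2d)$. No regulariser is needed.

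- **Scope.** Our results are theoretical, and we have not optimised the constants. We give no rate for $\mu=0$.

## 5 Theory

Dividing $F$ by $\lambda$ leaves the iterates unchanged. In this section and the appendices we therefore take $\lambda=1$, so that $L=n/3$ and $\mu=n/(3\kappa)$. Write
$$\delta(x)=F(x)-F(x^*),\qquad D(z,y)=f(z)-f(y)-\langle f'(y),z-y\rangle.$$
Expectations are over one epoch, conditional on its starting state, unless stated otherwise.

We use three lemmas, proved in Appendix A. The first describes steps 1 and 2.

**Lemma 1.** *Let $0\le\theta\le1/2$, $e=x-x^*$ and $U=\delta(x)+\frac12\|v+\theta e\|^2$. Then*
$$\mathbb E\Big[\delta(x^+)+\tfrac12\|p+\theta e\|^2+\theta D(x^*,b)\Big]\le U-\theta\delta(x).$$
*Moreover, $\mathbb E\|x^+-x+\theta e\|^2$ and $\mathbb E\|b-x+\theta e\|^2$ are both at most $2U$.*

The second says that the inexact solve still yields one force $\Gamma$ shared by all scales.

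**Lemma 2.** *Let Friction$_r$ return $v^+=p-m\Gamma$. There are vectors $w_j$ and $\rho$ such that*
$$\Gamma=c_jw_j+\varphi'(w_j)\ \text{ for every }j,\qquad v^+=\sum_j a_jw_j+\rho,\qquad\|\rho\|\le\tfrac14\|\Gamma\|.$$

For $0<\omega\le a\le1$, we call a random map $(p,b)\mapsto v^+$ an *$(a,\omega)$-friction* if the dissipated energy $P=\frac12(\|p\|^2-\|v^+\|^2)$ has the following properties. They must hold for all $p,b$ and all $0\le\theta\le a/4$, with expectations over the map alone:
$$\|p-v^+\|^2\le4P,\tag{F1}$$
$$\mathbb EP\ge\frac\omega{20}\|p\|^2,\tag{F2}$$
$$\theta\,\mathbb E\langle p-v^+,x^*-b\rangle\le\theta D(x^*,b)+2a\theta^2\|b-x^*\|^2+\tfrac14\mathbb EP.\tag{F3}$$
Property (F2) says that enough momentum is removed. Property (F3) limits the loss of momentum that points towards $x^*$.

**Lemma 3.** *Assume (S). Let $a=2^{-\ell}$, where $\ell\ge0$ is any integer with $a^2\le\mu$, and let $r_*=\max\{1,\lceil\ell/s\rceil\}$. Then step 3 is an $(a,\,a/(2r_*^3))$-friction.*

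**Theorem 1.** *Suppose step 3 is an $(a,\omega)$-friction, and $\delta(x)\ge\frac{a^2}4\|x-x^*\|^2$ for all $x$. Let $\theta=\omega/2500$ and define the Lyapunov function*
$$T(x,v)=\delta(x)+\frac{1+\theta}2\|v+\theta(x-x^*)\|^2.$$
*Then $\mathbb E\,T(x^+,v^+)\le(1-\theta/2)\,T(x,v)$.*

The parameter $\theta$ appears only in the analysis.

*Proof.* Use the notation of Lemma 1, and put $A=v^++\theta e$. The growth assumption gives $\theta^2\|e\|^2\le\delta(x)/2\le U/2$. Lemma 1 then implies
$$\mathbb E\|x^+-x\|^2\le5U,\qquad\mathbb E\|b-x\|^2\le5U.\tag{5}$$

We first account for the friction. Since $-e=(x^*-b)+(b-x)$,
$$\tfrac12\|A\|^2=\tfrac12\|p+\theta e\|^2-P+\theta\langle p-v^+,x^*-b\rangle+\theta\langle p-v^+,b-x\rangle.$$
By Young's inequality and (F1), the last term is at most $P/4+4\theta^2\|b-x\|^2$. To the preceding term we apply (F3), with $\|b-x^*\|^2\le2\|e\|^2+2\|b-x\|^2$. Half of $\mathbb EP$ remains, and (F2) gives
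$$\mathbb E\tfrac12\|A\|^2\le\mathbb E\Big[\tfrac12\|p+\theta e\|^2+\theta D(x^*,b)-\frac\omega{40}\|p\|^2+8\theta^2\|b-x\|^2\Big]+4a\theta^2\|e\|^2.\tag{6}$$

Next we account for the move from $x$ to $x^+$. We have $v^++\theta(x^+-x^*)=A+\theta(x^+-x)$. Young's inequality with parameter $\omega/100$ gives
$$\frac{1+\theta}2\|A+\theta(x^+-x)\|^2\le\Big(\frac12+\frac\omega{160}\Big)\|A\|^2+\frac{51\theta^2}\omega\|x^+-x\|^2.$$
By (F1), $\|v^+\|\le\|p\|$. Hence
$$\frac\omega{160}\|A\|^2\le\frac\omega{80}\big(\|p\|^2+\theta^2\|e\|^2\big),$$
and the term in $\|p\|^2$ is absorbed by the negative term in (6).

Combining these bounds with (5) and Lemma 1, we obtain
$$\mathbb E\,T(x^+,v^+)\le U-\theta\delta(x)+5a\theta^2\|e\|^2+\frac{295\,\theta^2}\omega U.$$
Here $295\theta/\omega\le1/8$, and $5a\theta^2\|e\|^2\le20\theta^2\delta(x)/a\le\theta\delta(x)/100$. Therefore
$$\mathbb E\,T(x^+,v^+)\le\Big(1-\frac\theta2\Big)\delta(x)+\Big(1+\frac\theta8\Big)\frac12\|v+\theta e\|^2.$$
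The claim follows from $1+\theta/8\le(1-\theta/2)(1+\theta)$. ∎

**Corollary 1.** *Under (S), SAFRA satisfies (2), and hence (3).*

*Proof.* Since $f=\mathbb Eg$, assumption (S) makes $f$ strongly convex with constant $\mu/2$. So $\delta(x)\ge\frac\mu4\|x-x^*\|^2$.

Take the smallest admissible $\ell$ in Lemma 3. Then $r_*=r_\kappa$ and $a\ge\frac14\min\{1,\sqrt{n/\kappa}\}$. Theorem 1 applies with $\theta/2=a/(10^4r_\kappa^3)$. Chaining the expectations, and using $\delta\le T$ and $T(x^0,0)\le2\delta(x^0)$, gives (2). The cost bound (4) gives (3). ∎

## 6 Lower Bounds

Let $h=0$. A method is *oblivious* if each query point, and the output, equals $x^0$ plus a linear combination of earlier gradients. The coefficients, the indices queried and the number of queries may be random, but their joint law must not depend on the problem. It may depend on $n$, $L$, the evaluation budget and the range of $\kappa$. SAG, SAGA, SVRG, Katyusha and SAFRA are all oblivious.

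**Lemma 4.** *Let $\Lambda\ge4$, and let $t$ have the arcsine density $1/(\pi\sqrt{(t-1)(\Lambda-t)})$ on $[1,\Lambda]$. Every polynomial $q$ with $q(0)=1$ satisfies*
$$\mathbb E\log|q(1/t)|\ge-\frac{4\deg q}{\sqrt\Lambda}.$$

This classical inequality is also proved in Appendix A.

**Theorem 2.** *Fix $n$, $L$, $K\ge4n$ and constants $C,M>0$. Suppose that, for arbitrarily large $k$, some oblivious method using at most $k$ evaluations in expectation outputs $x$ with*
$$\mathbb Ef(x)-f(x^*)\le C\exp\Big(-\frac k{M\sqrt{n\kappa}}\Big)\big[f(x^0)-f(x^*)\big]\tag{7}$$
*simultaneously for all $\kappa\in[n,K]$.*

1. *If (7) holds whenever $f$ is $(L/\kappa)$-strongly convex, then $M\ge\log(K/n)/(8\pi)$.*
2. *If (7) holds whenever every $f_i$ is $(L/\kappa)$-strongly convex, then $M\ge\log(K/n)/(8\pi\sqrt n)$.*

*Proof.* Take $d=1$, $x^0=0$ and $\psi_t(x)=Lx^2/(2t)-x$ for $t\ge1$.

For the first claim, let one uniformly chosen term equal $\psi_t$, and let the others be zero. Then $\kappa=nt$. Suppose the method queries the nonzero term $k'$ times, so that $\mathbb Ek'\le k/n$.

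Condition on this term's index and on the method's random choices. By induction, the $j$th gradient of $\psi_t$ returned is a polynomial in $1/t$ of degree at most $j-1$. The relative suboptimality of the output is therefore
$$(1-Lx/t)^2=q(1/t)^2,\qquad q(0)=1,\quad\deg q\le k'.$$

Draw $t$ as in Lemma 4 with $\Lambda=K/n$. The lemma, Jensen's inequality and (7) give
$$-\frac{8k}{n\sqrt\Lambda}\le\mathbb E\log q(1/t)^2\le\log C-\frac k{Mn}\mathbb E\,t^{-1/2}.$$
The density of $t$ is at least $1/(\pi\sqrt{t\Lambda})$, so $\mathbb E\,t^{-1/2}\ge\log\Lambda/(\pi\sqrt\Lambda)$. Dividing by $k$ and letting $k\to\infty$ proves the claim.

For the second claim, let every term equal $\psi_t$, and take $\Lambda=K$. Now $\mathbb E\deg q\le k$. Apply (7) with $\kappa=\max\{n,t\}$, and discard the exponential factor when $t<n$. The same argument gives
$$-\frac{8k}{\sqrt K}\le\log C-\frac k{M\sqrt n}\cdot\frac{\log(K/n)}{\pi\sqrt K},$$
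and we conclude as before. ∎

The first bound is tight up to a constant, as Appendix B shows. On the range $n\le\kappa\le n^2$, for example, oblivious adaptivity costs a constant factor when the terms are strongly convex, and a factor $\Theta(\log n)$ when only their average is.

The second bound shows that some unbounded factor is necessary in (3). We have not determined its exact growth for superpolynomial $\kappa$.

## Appendix A: Lemmas

### Proof of Lemma 1

Let $u=x-\theta e=(1-\theta)x+\theta x^*$. Consider one inner step from $y$ to $y^+$, with gradient estimate $G$. Smoothness and Young's inequality give
$$F(y^+)\le f(y)+\langle G,y^+-y\rangle+\frac{3L}2\|y^+-y\|^2+h(y^+)+\frac{\|G-f'(y)\|^2}{4L}.$$
The point $y^+$ minimises the $3L$-strongly convex function $\langle G,\cdot-y\rangle+\frac{3L}2\|\cdot-y\|^2+h$. Since $3L=n$,
$$F(y^+)+\frac n2\|y^+-u\|^2\le f(y)+\langle G,u-y\rangle+h(u)+\frac n2\|y-u\|^2+\frac{\|G-f'(y)\|^2}{4L}.$$

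Conditional on $y$, the estimate $G$ is unbiased. The standard inequality for smooth convex functions [27, Thm. 2.1.5] gives
$$\mathbb E\|G-f'(y)\|^2\le\mathbb E\|f_i'(y)-f_i'(x)\|^2\le2L\,D(x,y).$$
Convexity of $h$ gives
$$f(y)+\langle f'(y),u-y\rangle+h(u)\le(1-\theta)\big[F(x)-D(x,y)\big]+\theta\big[F(x^*)-D(x^*,y)\big].$$
As $1-\theta\ge1/2$, the variance term is absorbed, and
$$\mathbb E\Big[\delta(y_{t+1})+\theta D(x^*,y_t)+\frac n2\|y_{t+1}-u\|^2\Big]\le(1-\theta)\delta(x)+\frac n2\mathbb E\|y_t-u\|^2.$$

Sum over $t$ and divide by $n$. Since $y_0-u=v+\theta e$ and $y_n-u=p+\theta e$, convexity of $F$ gives the first claim. The partial sums give $\mathbb E\|y_t-u\|^2\le2U$ for every $t\le n$. Averaging these bounds gives the other two claims. ∎

### Proof of Lemma 2

Use the inner product with norm $|\mathbf w|^2=\sum_j a_j\|w_j\|^2$. The inner iteration is Nesterov's constant-momentum method for $Q$ in this inner product. We will use
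$$\sum_j a_j\le2,\qquad m+\sum_{j<J}a_j^{-1}=2^J.\tag{8}$$
The first bound shows that $Q$ is smooth with constant $2+1+n/3=\beta$.

For strong convexity, the quadratic terms of $Q$ have Hessian form
$$H(\mathbf w)=\frac1m\Big\|\sum_j a_jw_j\Big\|^2+\sum_{j<J}a_j^3\|w_j\|^2.$$
Write $a_Jw_J=\sum_j a_jw_j-\sum_{j<J}a_jw_j$. Cauchy–Schwarz and (8) give $\|a_Jw_J\|^2\le2^JH(\mathbf w)$, that is, $a_J^3\|w_J\|^2\le H(\mathbf w)$. Hence $a_J^2|\mathbf w|^2\le2H(\mathbf w)$, and $Q$ is strongly convex with constant $4^{-J}/2=\beta/\chi$.

Let $\mathbf w^*$ be the minimiser. The standard guarantee for Nesterov's method [27, §2.2] gives
$$|\mathbf w^N-\mathbf w^*|^2\le2\chi e^{-N/\sqrt\chi}\,|\mathbf w^0-\mathbf w^*|^2.$$

The optimality conditions for $Q$ say that, for some vector $\Gamma^*$,
$$p=m\Gamma^*+\sum_j a_jw_j^*,\qquad\Gamma^*=c_jw_j^*+\varphi'(w_j^*)\ \text{ for every }j.$$
For $j<J$, the map $w\mapsto c_jw+\varphi'(w)$ fixes $0$ and has an $a_j^{-2}$-Lipschitz inverse. Thus $\|w_j^*\|\le a_j^{-2}\|\Gamma^*\|$ for $j<J$. By (8), also $\|2^Jp-w_J^*\|\le4^J\|\Gamma^*\|$. It follows that $|\mathbf w^0-\mathbf w^*|^2\le2\cdot16^J\|\Gamma^*\|^2$.

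Put $\Delta=\|w_J^N-w_J^*\|$. The choice of $N$ gives $\Delta^2\le4\cdot2^{5J}\chi^{-5}\|\Gamma^*\|^2$. Since $\chi\ge\frac23n4^J$ and $\chi\ge6\cdot4^J\ge24$, we have $\chi^5\ge256\,n^22^{7J}$. Therefore
$$\Delta\le\frac{\|\Gamma^*\|}{8n2^J}.$$

Set $w_J=w_J^N$, so that $\Gamma=\varphi'(w_J)$ and $\|\Gamma-\Gamma^*\|\le n\Delta/3\le\|\Gamma^*\|/2$. For $j<J$, define $w_j$ as the solution of $c_jw_j+\varphi'(w_j)=\Gamma$. The remainder is
$$\rho=p-m\Gamma-\sum_j a_jw_j=m(\Gamma^*-\Gamma)+\sum_j a_j(w_j^*-w_j).$$
By (8) and the Lipschitz bounds on the inverses,
$$\|\rho\|\le2^J\|\Gamma-\Gamma^*\|+a_J\Delta\le n2^J\Delta\le\tfrac18\|\Gamma^*\|\le\tfrac14\|\Gamma\|.\qquad∎$$

### Proof of Lemma 3

If no $r$ is drawn, then $v^+=p$ and $P=0$. Otherwise, fix $r$ and $g$, and take the vectors of Lemma 2. Define
$$S_j=\langle\Gamma,w_j\rangle=c_j\|w_j\|^2+\langle\varphi'(w_j),w_j\rangle,\qquad S=\sum_j a_jS_j.$$
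Both terms of $S_j$ are nonnegative. Since $p=v^++m\Gamma$ and $m\ge1$,
$$P=m\langle\Gamma,v^+\rangle+\frac{m^2}2\|\Gamma\|^2\ge mS+\frac{m^2}4\|\Gamma\|^2.\tag{9}$$
This proves (F1).

*Proof of (F2).* Suppose that $r=r_*$ and that $g$ is $\mu$-strongly convex. Then $\ell$ is one of the indices $j$, so $ma\le1$. Also $S_j\ge(c_j+\mu)\|w_j\|^2$, and
$$\sum_j\frac{a_j}{c_j+\mu}\le\sum_{j<\ell}\frac1{a_j}+\sum_{j\ge\ell}\frac{a_j}{a^2}\le\frac3a.$$
Cauchy–Schwarz gives $\|\sum_j a_jw_j\|^2\le3S/a$, so
$$\|p\|\le\tfrac54m\|\Gamma\|+\sqrt{3S/a}.$$
A second application, with (9), gives
$$\|p\|^2\le\Big(\frac{25}4+\frac3{ma}\Big)P\le\frac{10P}{ma}.$$
This event has probability at least $1/(4r_*^3m)$, and $P\ge0$ always. Thus $\mathbb EP\ge a\|p\|^2/(40r_*^3)$, which is (F2).

*Proof of (F3).* Let $z=x^*-b$. We claim that, for every $r$ and every $g$,
$$\theta\langle\Gamma,z\rangle\le\theta\varphi(z)+2a\theta^2\|z\|^2+\frac P{4m}.\tag{10}$$
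Since $\varphi$ is convex and nonnegative, every $w$ satisfies
$$\langle\varphi'(w),z\rangle\le\varphi(z)+\langle\varphi'(w),w\rangle.\tag{11}$$
There are three cases.

- If $\ell\ge J$, use $\Gamma=\varphi'(w_J)$. By (11) and $\theta\le a_J/4$,
$$\theta\langle\Gamma,z\rangle\le\theta\varphi(z)+\tfrac14a_JS_J.$$

- If $(r-1)s\le\ell<J$, use $\Gamma=a^2w_\ell+\varphi'(w_\ell)$. Young's inequality gives $\theta a^2\langle w_\ell,z\rangle\le a\theta^2\|z\|^2+\frac14a^3\|w_\ell\|^2$. With (11) and $\theta\le a/4$,
$$\theta\langle\Gamma,z\rangle\le\theta\varphi(z)+a\theta^2\|z\|^2+\tfrac14aS_\ell.$$

- If $\ell<(r-1)s$, then $a\ge2/m$. Young's inequality gives
$$\theta\langle\Gamma,z\rangle\le\frac m{16}\|\Gamma\|^2+\frac{4\theta^2}m\|z\|^2\le\frac m{16}\|\Gamma\|^2+2a\theta^2\|z\|^2.$$

In each case (10) follows from (9).

Now multiply (10) by $m$, weight it by the probability $1/(2r^3m)$, sum over $r$, and average over $g$. We have $\sum_r1/(2r^3)<1$ and $\mathbb E_g\varphi(z)=D(x^*,b)\ge0$. This proves (F3). ∎

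### Proof of Lemma 4

Write $t=\frac{\Lambda+1}2+\frac{\Lambda-1}2\cos\vartheta$, with $\vartheta$ uniform on $[0,2\pi]$. Any complex $z$ can be written as $\frac{\Lambda+1}2+\frac{\Lambda-1}4(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$. Then
$$|t-z|=\frac{\Lambda-1}4\cdot\frac{|\zeta-e^{i\vartheta}|\,|\zeta-e^{-i\vartheta}|}{|\zeta|}.$$
Jensen's formula gives $\mathbb E\log|t-z|=\log\frac{\Lambda-1}4+\log|\zeta|$.

For $z=0$ we have $|\zeta|=(\sqrt\Lambda+1)/(\sqrt\Lambda-1)$. Subtracting this case, every $z$ satisfies
$$\mathbb E\log\Big|1-\frac zt\Big|\ge-\log\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}\ge-\frac4{\sqrt\Lambda}.$$
Finally, $q(1/t)$ is a product of $\deg q$ factors of the form $1-z/t$. ∎

## Appendix B: Strong Convexity Only on Average

**Theorem 3.** *For every $K\ge4n$, there is an oblivious method satisfying (7), with $C=O(1)$ and $M=O(\log(K/n))$, whenever $f$ is $(L/\kappa)$-strongly convex and $n\le\kappa\le K$.*

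*Proof.* Replace step 3 by the scalar rule $v^+=p/(1+a)$, where $0<a\le1$. Then
$$p-v^+=av^+,\qquad P=\Big(a+\frac{a^2}2\Big)\|v^+\|^2\ge\frac a4\|p\|^2.$$
Also $\theta a\langle v^+,z\rangle\le a\theta^2\|z\|^2+P/4$ for every $z$. So this rule is an $(a,a)$-friction.

Let $W=1+\lceil\log_4(3K/n)\rceil$. In round $i=0,1,\dots$, run $2^i$ consecutive epochs with each of $a=1,\frac12,\dots,2^{-(W-1)}$.

Lemma 1 with $\theta=0$ shows that the energy $E=\delta(x)+\frac12\|v\|^2$ never increases in expectation, whichever $a$ is used.

One of the listed values satisfies $\sqrt\mu/2<a\le\sqrt\mu$, and Theorem 1 applies to it. For this value, $\theta^2\|x-x^*\|^2\le\delta(x)/2$, which gives $E/2\le T\le3E$. A block of $t$ epochs with this value therefore multiplies the expected energy by at most $6e^{-at/5000}$.

After $k\ge W$ epochs, a block of length at least $k/(4W)$ has been completed with this value. Hence
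$$\mathbb E\,\delta(x^k)\le6\exp\Big(-\frac{ak}{20000\,W}\Big)\delta(x^0).$$
The same bound holds for $k<W$, because the expected energy does not increase. Each epoch costs $3n$ evaluations and $a\ge\frac14\sqrt{n/\kappa}$, so (7) holds with $M=O(W)$. ∎
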